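# A RANDOMIZED CONICAL ALGORITHM WITH BEST POSSIBLE ASYMPTOTIC EXPONENTS FOR A CLASS OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We are concerned with the problem

(P) *Find a zero in $D$ of a concave function $f:R^n\to R$ which is nonnegative on the nonempty closed convex set $D\subset R^n$.*

The complementarity problem $x\ge0$, $w(x)\ge 0$, $\langle x,w(x)\rangle=0$ with concave $w$ is the case $D=\{x\ge0: w(x)\ge0\}$, $f(x)=\sum_i\min\{x_i,w_i(x)\}$. Throughout, $n\ge2$ is fixed, $|\cdot|$ is the Euclidean norm, and

$$d=n-1,\qquad b=2^d .$$

Tuy [1] gave a conical algorithm for (P). His main theorem says that on a solvable problem it finds a solution or produces feasible points with $f(x^k)\searrow0$. No rate is given. Conical algorithms over polytopes were later shown to converge under other subdivision rules [2; 3].

The best rate we know of for arbitrary data comes from polyhedral approximation. A convex body is approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-d/2})$ facets [4] or vertices [5]; see [6] for adaptive constructions and [7] for faces of all dimensions. For bounded $D$, evaluating $f$ at the vertices gives the error $O(k^{-2/d})$ after $k$ evaluations. This order cannot be improved if the problem may depend on $k$. Faster rates in global optimization, such as those of [8; 9], require the sets of nearly optimal points to be small.

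Tuy's theorem, however, concerns one fixed problem as $k\to\infty$. We show that in this setting the exponent $2/d$ can be exceeded with no further assumption on $D$ or $f$, and we determine by how much. Put

$$\rho_k=\frac{\ln (1/f(x^k))}{\ln k},\qquad \bar\rho_m=\frac1{\ln\ln m}\sum_{k=2}^m\frac{\rho_k}{k\ln k}.$$

Thus $f(x^k)=k^{-\rho_k}$, and $\bar\rho_m$ is the mean exponent on the scale $\ln\ln k$. Once a solution is found we set $\rho_k=+\infty$.

Each step of our algorithm uses one random point, one projection onto a bounded part of $D$, and two values of $f$. On every solvable problem, with probability one,

$$f(x^k)=o(k^{-2/d}),\qquad \liminf_{m\to\infty}\bar\rho_m\ge\frac{2e}{d},\qquad \limsup_{k\to\infty}\rho_k\ge\frac 8d .\tag{1}$$

These bounds follow from a finer description of the error (Theorem 1). We also prove two converses for methods which know $D$ and examine $f$ at points or along halflines from the origin.

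1) None of the three statements in (1) can be improved, even by a randomized method (Theorem 3, Corollary 2). In particular, no exponent above $2/d$ can be guaranteed for all large $k$.

2) Every deterministic method, including that of [1], has a solvable problem with $\limsup\rho_k\le2/d$ (Theorem 4).

So randomization multiplies the attainable exponent by exactly $e$ in the mean and by exactly $4$ along a subsequence. If an interior point of $D$ is known, the exponents $2/d$ and $8/d$ are also attained with only the line searches and supporting hyperplanes of [1] (section 7).

Three ingredients are borrowed. Projecting from a surrounding surface to obtain a quadratic error is the device of Dudley [4] and Bronshtein and Ivanov [5]. Random sampling in the region not yet excluded appears in [10] and [9]. The constants $4$ and $e$ come from the inequalities behind the online bidding problem [11]. To our knowledge, Proposition 3, the resulting description of the error, and its sharpness are new.

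## 2. DESCRIPTION OF THE ALGORITHM

Choose $N>0$ such that $D_N=\{x\in D:|x|\le N\}$ is nonempty. Let $\pi(y)$ be the point of $D_N$ nearest to $y$, and let $T=[-2N,2N]^n$. Then

$$N\le|y-x|\le3\sqrt n\,N\qquad(y\in\partial T,\ x\in D_N).\tag2$$

Every cone below has its vertex at the origin $O$ and is spanned by a closed $d$-dimensional cube in $\partial T$, called its *base*.

**Initialization.** Cut each facet of $T$ into $\lceil4\sqrt d\,\rceil^d$ equal cubes. These span the $m_0=2n\lceil4\sqrt d\,\rceil^d$ cones of *level* $0$. Put them on a waiting list.

**Step $k=1,2,\dots$**

1) *Select* a waiting cone $M$ of least level $h$ and remove it from the list. Draw a point $y$ uniformly in its base, using fresh randomness. Compute

$$x=\pi(y),\qquad x^+=x+4^{-h}(y-x).$$

Let $x^k$ be the point with the least value of $f$ among all projections computed so far. If $f(x^k)=0$, stop.

2) *Fathom* $M$: delete it if $f(x^+)>0$, and *retain* it otherwise.

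3) If $M$ is retained, *split* it into $b$ cones of level $h+1$ by halving all sides of its base, and put these on the list.

If the list becomes empty, announce that $D_N$ contains no solution, double $N$ and initialize again. The steps made with one value of $N$ form a *run*.

A base of level $h$ has diameter at most $2^{-h}N$. A run spends at most $2m_0b^h$ steps on the levels $0,\dots,h$. The Algorithm needs neither an interior point of $D$ nor a Lipschitz constant.

## 3. FATHOMING A CONE

If $f$ vanishes identically on $D$, the first step finds a solution, so we exclude this case. A finite concave function has a supergradient at every point and is Lipschitz on compact sets [12, Theorems 23.4 and 10.4]. Let $L$ be a Lipschitz constant of $f$ on $T$, and put

$$A=4\sqrt n\,LN,\qquad G_h=\{y\in\partial T: f(\pi(y))\le A4^{-h}\},\qquad \eta_h=\frac{4^{-h}N}{12\sqrt n}.$$

**PROPOSITION 1.** *If $D_N$ contains a solution, there is a point $y^*\in\partial T$ such that no cone whose base contains $y^*$ is ever deleted. This remains true if, at level $h$, $\pi(y)$ is replaced by any point of $D_N$ within $\eta_h$ of it.*

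*Proof.* Let $x^*\in D_N$ be a solution and $g$ a supergradient there, so that

$$f(z)\le\langle g,z-x^*\rangle\qquad(z\in R^n).\tag3$$

Then $g\ne0$, and $\langle g,z-x^*\rangle\ge0$ on $D$. Choose $s>0$ such that $y^*=x^*-sg\in\partial T$, and put $a^*=y^*-x^*$.

Let $y$ and $y^*$ lie in one base of level $h$. Put $r=2^{-h}N$, $x=\pi(y)$, $a=y-x$ and $u=x^*-x$. The characterization of the projection gives $\langle a,u\rangle\le0$, and the choice of $y^*$ gives $\langle a^*,u\rangle\ge0$. Hence $\langle a^*-a,u\rangle\ge\langle a^*,u\rangle\ge0$. Since $y^*-y=(a^*-a)+u$,

$$r^2\ge|a^*-a|^2+|u|^2+2\langle a^*-a,u\rangle .$$

It follows that $|a^*-a|\le r$ and $\langle a^*,u\rangle\le r^2/4$. By (2), $\langle a^*,a\rangle\ge N^2-r^2/2\ge N^2/2$. Therefore

$$\langle a^*,x^+-x^*\rangle=4^{-h}\langle a^*,a\rangle-\langle a^*,u\rangle\ge r^2/4 .$$

Moving $x$ by at most $\eta_h$ moves $x^+$ by at most $\eta_h$. This changes the left side by at most $3\sqrt nN\eta_h=r^2/4$, so it stays nonnegative. As $a^*=-sg$, (3) gives $f(x^+)\le0$. □

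**PROPOSITION 2.** *If a cone of level $h$ is retained, the point $y$ drawn in it lies in $G_h$, and the computed point $x$ satisfies $f(x)\le A4^{-h}$. This also holds with the inexact projections of Proposition 1.*

*Proof.* Both $x$ and $x^+$ lie in $T$, so $f(x)\le f(x^+)+L|x-x^+|\le3\sqrt nLN4^{-h}$. Moreover $f(\pi(y))\le f(x)+L\eta_h\le A4^{-h}$. □

By Proposition 1 every announcement of the Algorithm is correct. If $D_N$ contains no solution, $f$ has a positive minimum on it, and by Proposition 2 the run ends within a number of steps that does not depend on the draws.

On a solvable problem the Algorithm therefore reaches the first $N$ for which $D_N$ contains a solution after at most $k_0$ steps, where $k_0$ is a constant. It never leaves this *last run*.

## 4. COUNTING THE RETAINED CONES

Consider the last run. For the analysis we ignore the stopping rule, so that the run is infinite. Let $R_h$ be the number of retained cones of level $h$. Let $\sigma_h$ be the first level at which some drawn point lies in $G_h$. By Propositions 1 and 2,

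$$1\le R_h\le m_0b^h,\qquad R_{h+1}\le bR_h,\qquad \sigma_h\le h .$$

The next proposition says that a level with many retained cones has usually had its accuracy reached much earlier.

**PROPOSITION 3.** *For every $h\ge 0$,* $\ \mathbb E\,[R_h\,b^{\sigma_h-h}]\le m_0+b$.

*Proof.* Fix $h$ and write $\sigma=\sigma_h$. Let $\mathcal F_s$ be the history before the draws of level $s$. It determines the cones of that level. For $s\le h$ put

$$\lambda_s=\sum_Q\frac{\operatorname{vol}(Q\cap G_h)}{\operatorname{vol}Q},$$

where $Q$ runs over the bases of the generated cones of level $s$. Bases of one level have equal volume and overlap only in null sets. Each generated base of level $h$ lies in a generated base of level $s$. Together with Proposition 2 this gives

$$\mathbb E[R_h\mid\mathcal F_h]\le\lambda_h\le b^{h-s}\lambda_s .\tag4$$

Given $\mathcal F_s$, the draws of level $s$ are independent. The conditional probability $\kappa_s$ that they all miss $G_h$ is therefore at most $e^{-\lambda_s}$. Thus $\lambda_s\kappa_s\le(e^{\lambda_s}-1)\kappa_s\le1-\kappa_s$, and

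$$\mathbb E[\lambda_s\mathbf 1_{\sigma>s}]=\mathbb E[\lambda_s\kappa_s\mathbf 1_{\sigma\ge s}]\le\mathbb E[(1-\kappa_s)\mathbf 1_{\sigma\ge s}]=\mathbb P(\sigma=s).\tag5$$

For $s<h$ the event $\{\sigma>s\}$ belongs to $\mathcal F_h$. By (4) and (5),

$$\mathbb E[R_hb^{\sigma-h}\mathbf 1_{\sigma=s+1}]\le b^{s+1-h}\,\mathbb E[R_h\mathbf 1_{\sigma>s}]\le b\,\mathbb E[\lambda_s\mathbf 1_{\sigma>s}]\le b\,\mathbb P(\sigma=s).$$

The sum over $0\le s<h$ is at most $b$. The event $\{\sigma=0\}$ contributes at most $m_0$. □

## 5. CONVERGENCE OF THE ALGORITHM

For a sequence of numbers $K_1,K_2,\ldots\ge b$ we write $P_j=K_1K_2\cdots K_j$ and $P_0=1$.

**THEOREM 1.** *Let (P) be solvable, and let $A$ be the constant of the last run. Either the Algorithm stops at a solution, or it generates a bounded sequence $\{x^k\}\subset D$ with $f(x^k)=O(k^{-2/d})$, all of whose cluster points are solutions.*

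*In the second case, outside an event of probability zero, $f(x^k)=o(k^{-2/d})$, and there are numbers $K_j\ge b$, depending on the problem and on the draws, such that for all large $j$*

$$f(x^k)\le A\,(K_1K_2\cdots K_{j+1})^{-2/d}\qquad\text{whenever }k\ge K_j\ln^3P_j.\tag6$$

The worst-case estimate gives the error $K_j^{-2/d}$ after about $K_j$ steps. Estimate (6) gains all the earlier factors, and also the next one.

*Proof.* When level $h$ of the last run is complete, $f(x^k)\le A4^{-h}$. This takes at most $k_0+2m_0b^h$ steps, and $4^{-h}=(b^h)^{-2/d}$. All $x^k$ lie in the compact set $D_N$. The first assertion follows.

Suppose from now on that the Algorithm does not stop. Each level has finitely many draws, all with $f(\pi(y))>0$. Hence $\sigma_h\to\infty$. Level $s$ is complete after at most

$$W_s=k_0+m_0+b\sum_{i<s}R_i$$

steps.

By Proposition 3 and Fatou's lemma, $\liminf R_hb^{\sigma_h-h}<\infty$ almost surely. The nonincreasing sequence $R_hb^{-h}$ therefore tends to $0$, and $W_h=o(b^h)$. For $W_h\le k<W_{h+1}$ we obtain $f(x^k)\le A(b^h)^{-2/d}=o(k^{-2/d})$.

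To prove (6), put $\omega_h=(h+1)^{3/2}$, so that $\sum 1/\omega_h<3$. By Proposition 3 the series $\sum R_hb^{\sigma_h-h}/\omega_h$ has finite expectation. Hence, almost surely,

$$R_h=o(\omega_h\,b^{h-\sigma_h}).\tag7$$

Call $h$ a *record* if $\omega_hR_h\ge\omega_iR_i$ for all $i\le h$. Level $0$ is a record, and there are infinitely many records because $\omega_hR_h\to\infty$. If $h$ is a record with $\sigma_h\ge1$, define its *parent* to be the largest record smaller than $\sigma_h$. The parent is smaller than $h$.

Since $\sigma_h\to\infty$, only finitely many records have no parent, and each record has finitely many children. By König's lemma there are records $h_0<h_1<\cdots$ such that $h_j$ is the parent of $h_{j+1}$. Put

$$K_j=b^{h_j-h_{j-1}},\qquad\text{so that}\quad P_j=b^{h_j-h_0}.$$

Let $s=\sigma_{h_{j+1}}$. By the choice of the parent, $\omega_iR_i\le\omega_{h_j}R_{h_j}$ for all $i<s$. Since $\sigma_{h_j}>h_{j-1}$, (7) gives $R_{h_j}=o(\omega_{h_j}K_j)$. Consequently

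$$W_s\le k_0+m_0+3b\,\omega_{h_j}R_{h_j}=o(\omega_{h_j}^2K_j)=o(K_j\ln^3P_j).$$

Within $W_s$ steps a point of $G_{h_{j+1}}$ has been drawn. From then on $f(x^k)\le A4^{-h_{j+1}}\le AP_{j+1}^{-2/d}$. □

**COROLLARY 1.** *On every solvable problem, (1) holds with probability one.*

*Proof.* We may assume that the Algorithm does not stop and that the conclusions of Theorem 1 hold. Put

$$F(t)=\frac d2\,\ln\frac{A}{f(x^{\lceil e^t\rceil})}.$$

This function is nondecreasing and tends to infinity. The integral of $t^{-2}$ over $[\ln(k-1),\ln k]$ is asymptotic to $1/(k\ln^2k)$, and these numbers have a finite sum. It therefore suffices to prove

$$\limsup_{t\to\infty}\frac{F(t)}t\ge4,\qquad\liminf_{X\to\infty}\frac1{\ln X}\int_1^X\frac{F(t)}{t^2}\,dt\ge e.\tag8$$

With $p_j=\ln P_j$, (6) gives $F(p_j-p_{j-1}+3\ln p_j)\ge p_{j+1}$ for large $j$. We first pass to a subsequence in which the logarithmic term is negligible. Let $q_0=p_1$, and let $q_{i+1}$ be the first $p_j$ with $p_j-q_i\ge\sqrt{p_j}$. Put $c_i=q_i-q_{i-1}$. Then $c_i\ge\sqrt{q_i}\to\infty$.

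Suppose $q_{i+1}=p_{j+1}$. Then $0\le p_j-q_i<\sqrt{p_j}$, so $p_j/q_i\to1$ and $\ln p_j=o(c_i)$. If $p_j=q_i$, then $p_j-p_{j-1}\le c_i$. Otherwise $p_{j-1}\ge q_i$, and $p_j-p_{j-1}<\sqrt{p_j}\le(1+o(1))c_i$. In both cases

$$F\big((1+o(1))c_i\big)\ge q_{i+1}.\tag9$$

Put $z_i=q_{i-1}/q_i\in(0,1)$. Then

$$\frac{c_i}{q_{i+1}}=(1-z_i)z_{i+1}\le\frac14+\max\{0,\,z_{i+1}-z_i\}.$$

The sequence $z_i$ is bounded, so $\liminf(z_{i+1}-z_i)\le0$. With (9) this proves the first inequality in (8).

For the second, fix $\theta\in(0,1)$ and put $t_i=c_i/(1-\theta)$. Choose $i_0$ such that $t_i\ge1$ and $F(t_i)\ge q_{i+1}$ for $i\ge i_0$. For large $X$, let $J+1$ be the first index $i\ge i_0$ with $t_i>\theta X$. Since $q_{i+1}\ge c_1+\dots+c_{i+1}$,

$$F(t)\ge\sum_{i_0\le i\le J,\ t_i\le t}c_{i+1}-|F(1)|\qquad(t\ge1).$$

Integrating, we get

$$\int_1^X\frac{F(t)}{t^2}dt+|F(1)|\ge\sum_{i=i_0}^Jc_{i+1}\Big(\frac1{t_i}-\frac1X\Big)\ge(1-\theta)^2\sum_{i=i_0}^J\frac{c_{i+1}}{c_i}.$$

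As $z\ge e\ln z$ for all $z>0$, the last sum is at least $e\ln(c_{J+1}/c_{i_0})\ge e\ln X-O(1)$. Let $X\to\infty$ and then $\theta\to0$. □

The second theorem of [1] holds for the Algorithm with an explicit bound, of the classical order.

**THEOREM 2.** *Let $\varepsilon>0$, let $D_N\neq\emptyset$, and let $A$ be as in section 3. Whatever the draws, within $2m_0\max\{1,4A/\varepsilon\}^{d/2}$ steps the run with parameter $N$ finds a point $x\in D$ with $f(x)<\varepsilon$ or establishes that there is no solution with $|x|\le N$.*

*Proof.* Take the least $h\ge0$ with $A4^{-h}<\varepsilon$. The levels up to $h$ need at most the stated number of steps. If a cone of level $h$ is retained, apply Proposition 2. Otherwise the list is empty, and Proposition 1 applies. □

## 6. LIMITS VALID FOR EVERY METHOD

A *test problem* is a solvable problem (P) in which $D$ is the unit ball and $f$ is $1$-Lipschitz.

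A *method* knows $D$ and learns about $f$ through *inspections*. In an inspection it chooses a halfline from $O$ and receives the germ of $f$ at every point of that halfline. In particular it receives all values and supergradients there. After the $k$-th inspection it proposes a point $x^k\in D$. Its choices are measurable functions of the earlier answers and, for a randomized method, of a random seed. A method that stops is regarded as repeating its last proposal. In this section $\rho_k$ and $\bar\rho_m$ refer to the proposals.

Both our Algorithm and that of [1] need only a bounded number of inspections per step.

We build test problems from spherical caps. Let $C(u,r)$ be the closed cap of the unit sphere with centre $u$ and angular radius $r$. Fix radii $r_0=1$ and $0<r_j\le r_{j-1}/2$.

Consider a rooted tree $\mathcal T$ with finitely many nodes at each depth. Each node $\nu$ carries a unit vector $u_\nu$. If $\nu$ has depth $j$, the vectors of its children must lie in $C(u_\nu,r_j/4)$, and we put

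$$U_\nu=C(u_\nu,r_j),\qquad V_\nu=C(u_\nu,3r_j/2),\qquad\gamma_\nu(x)=\cos(r_{j+1}/2)\max_{u\in U_\nu}\langle u,x\rangle .$$

If $\nu'$ is the parent of $\nu$, then $V_\nu\subset U_{\nu'}$. Define

$$f_{\mathcal T}(x)=1-\max\Big\{\tfrac12,\ \sup_{\nu\in\mathcal T}\gamma_\nu(x)\Big\}.$$

This function is concave, $1$-Lipschitz and nonnegative on the unit ball.

**LEMMA 1.** (i) *If $\mathcal T$ has an infinite branch, $f_{\mathcal T}$ defines a test problem.*

(ii) *Let $j\ge1$, and let the unit vector $v$ lie in no $V_\nu$ of depth $j$. Then removing all nodes of depth at least $j$ does not change $f_{\mathcal T}$ in a neighbourhood of the halfline through $v$. Moreover $f_{\mathcal T}\ge r_j^2/10$ on the segment $[O,v]$.*

*Proof.* (i) The caps $U_\nu$ along the branch are nested and have a common point $u$. Along the branch $\gamma_\nu(u)\to1$, so $f_{\mathcal T}(u)=0$.

(ii) Let $\nu$ have depth $j$ and parent $\nu'$. Let $\alpha$ and $\beta$ be the angular distances from $v$ to $U_{\nu'}$ and to $U_\nu$. A shortest arc from $v$ to $U_\nu$ ends with a piece of length $r_j/2$ inside $V_\nu\subset U_{\nu'}$. Hence $\beta\ge\alpha+r_j/2$, and

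$$\max_{u\in U_\nu}\langle u,v\rangle=\cos\beta\le\cos(\alpha+r_j/2)\le\cos\alpha\,\cos(r_j/2)=\gamma_{\nu'}(v).$$

If $\mu$ is $\nu$ or a descendant of $\nu$, then $U_\mu\subset U_\nu$, so $\gamma_\mu(v)\le\max\{0,\gamma_{\nu'}(v)\}$. The same holds for unit vectors near $v$ and, by homogeneity, for their positive multiples. Near $O$ both functions equal $1/2$. This proves the first claim.

On $[O,v]$ every remaining term of the maximum is at most $\cos(r_j/2)\le1-r_j^2/10$. □

The following converse to (6) shows that every sequence $K_j$ can be forced.

**THEOREM 3.** *For every method, randomized or not, and every sequence $K_j\ge b$, there is a test problem on which, with probability one, for all large $j$*

$$f(x^k)\ge\tfrac1{10}(K_1K_2\cdots K_j)^{-2/d}\qquad\text{whenever }k\le K_j/j^2.\tag{10}$$

*Proof.* Put $r_j=P_j^{-1/d}$. Let $\mathcal T$ be a single infinite branch in which $u_0$ is fixed and $u_j$ is drawn uniformly from $C(u_{j-1},r_{j-1}/4)$.

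Condition on the seed of the method and on $u_0,\dots,u_{j-1}$. Run the method for $m=\lfloor K_j/j^2\rfloor$ inspections on the function defined by these first $j$ nodes. Its halflines and its nonzero proposals give at most $2m$ directions, which do not depend on $u_j$. Comparing areas of caps, each direction lies in $V_j$ with probability at most $C(r_j/r_{j-1})^d=C/K_j$, where $C$ depends only on $n$.

Suppose that none of them lies in $V_j$. By Lemma 1 and induction on the inspections, the method then behaves in the same way on $f_{\mathcal T}$. The same lemma and $f_{\mathcal T}(O)=1/2$ give (10).

Thus (10) fails for the index $j$ with probability at most $2C/j^2$. By the Borel–Cantelli lemma it almost surely fails only finitely often. By Fubini's theorem there is a fixed branch for which this holds for almost every seed. □

**COROLLARY 2.** *For every method, each of the following holds with probability one on some test problem:*

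(a) *$f(x^k)\ge\xi_kk^{-2/d}$ for infinitely many $k$, where $\xi_k\to0$ is any prescribed sequence;*

(b) *$\limsup\bar\rho_m\le2e/d$;*

(c) *$\limsup\rho_k\le8/d$.*

*Proof.* For (a), choose increasing integers $k_j\ge b$ successively, with $K_j=j^2k_j$, so that $10\,\xi_{k_j}\le(j^2P_{j-1})^{-2/d}$. Apply (10) at $k=k_j$.

For (b) and (c), take $K_j=\exp(d\lambda^j)$ with $\lambda\ge2$, and put $t_j=\ln(K_j/j^2)\sim d\lambda^j$. For large $j$, on the block $t_{j-1}<\ln k\le t_j$, (10) gives

$$\ln\frac1{f(x^k)}\le\frac{2\lambda^{j+1}}{\lambda-1}+\ln10 .$$

With $\lambda=2$, division by $t_{j-1}$ gives (c).

The same block contributes to $\sum\rho_k/(k\ln k)$ at most

$$(1+o(1))\frac{2\lambda^{j+1}}{\lambda-1}\Big(\frac1{t_{j-1}}-\frac1{t_j}\Big)=\frac{2\lambda}d+o(1).$$

The initial terms are finite, because (10) implies $f(x^k)>0$ for every $k$. With $\lambda=e$ there are $\ln\ln m+O(1)$ blocks up to $m$, which gives (b). □

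The optimality is not confined to these three criteria.

**COROLLARY 3.** *Let $\delta_k$ be the values $f(x^k)$ in an execution of the Algorithm satisfying (6). Suppose that $\delta_k\ge k^{-B}$ for some $B$ and all large $k$. Then every method has a test problem on which, with probability one, its error after $k$ inspections is at least $\delta_{\lceil k\ln^6k\rceil}/(10A)$ for all large $k$.*

*Proof.* The hypothesis and (6) give $\ln P_{j+1}=O(\ln K_j)$. Hence $j=O(\ln K_j)$ and $K_j/j^2\to\infty$. Apply Theorem 3 to this sequence.

For large $k$, let $j+1$ be the least index with $k\le K_{j+1}/(j+1)^2$. The error of the method is then at least $P_{j+1}^{-2/d}/10$. On the other hand $K_j<kj^2$, so $\ln K_j=O(\ln k)$ and $K_j\ln^3P_j=O(k\ln^5k)$. By (6), $\delta_{\lceil k\ln^6k\rceil}\le AP_{j+1}^{-2/d}$. □

Finally we show that the random draws are indispensable.

**THEOREM 4.** *For every deterministic method there is a test problem on which*

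$$f(x^k)\ge c\,\big(k\ln^2(k+1)\big)^{-2/d}\qquad\text{for all }k\ge1,$$

*where $c>0$ depends only on $n$.*

*Proof.* Put $r_j=2^{-j}$ and start from the tree of all dyadic subcubes of $[0,1]^d$. Fix a bi-Lipschitz embedding of $[0,1]^d$ in the unit sphere with Lipschitz constant at most $1/\sqrt d$ for the angular distance. Let $u_\nu$ be the image of the centre of the cube $\nu$. The condition on children is then satisfied. The centres of depth $j$ are separated by a fixed multiple of $2^{-j}$. So any direction lies in at most $C_0$ caps $V_\nu$ of a given depth, with $C_0$ depending only on $n$.

Choose nondecreasing integers $j_k\ge1$ such that

$$2C_0\sum_kb^{-j_k}<1,\qquad b^{j_k}=O\big(k\ln^2(k+1)\big).$$

When the method chooses its $k$-th halfline, remove every node $\nu$ of depth $j_k$ whose cap $V_\nu$ meets it, together with all its descendants. Answer according to the current tree. Then make the same removal for the halfline through $x^k$, if $x^k\ne O$.

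Let $\mathcal T$ consist of the nodes never removed. Removals made after the $k$-th answer concern only depths at least $j_k$. By Lemma 1(ii), all answers are therefore correct for $f_{\mathcal T}$, and $f_{\mathcal T}(x^k)\ge4^{-j_k}/10$. This is the required bound.

The union of the removed cubes has volume less than $1$. A point outside it lies in a nested sequence of dyadic cubes forming an infinite branch of $\mathcal T$. So the problem is solvable. □

## 7. CASE WHERE NO EXACT PROJECTION IS AVAILABLE

Assume, as in [1], that $O$ is interior to $D$. An *operation* now means an evaluation of $f$, or a search along a halfline from $O$ which returns its exit point from $D$, if there is one, and a supporting hyperplane there.

One search decides whether a given point lies in $D_N$ and yields a separating hyperplane if it does not. The $2n$ searches along the coordinate axes yield a ball of known radius $r>0$ inside $D_N$.

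We use the following property of the ellipsoid method [13, Theorem 2.4]. Let a convex body contain a ball of radius $r$ and lie in a given ball of radius $N$, and let $\varphi$ be a continuous convex function on it with $|\varphi|\le H$. After $t\ge2n^2\ln(N/r)$ iterations, each using at most one separation query and one subgradient of $\varphi$, the method has a feasible point whose value is within $(2HN/r)e^{-t/(2n^2)}$ of the minimum.

Take $\varphi(x)=|y-x|^2$. On $D_N$ we have $|x-\pi(y)|^2\le\varphi(x)-\varphi(\pi(y))$. Hence $O(\ln(2+1/\eta))$ operations give a point of $D_N$ within $\eta$ of $\pi(y)$. The constant depends on $n$, $N$ and $r$.

Modify the Algorithm in two ways.

1) At level $h$, compute the projection with accuracy $\eta_h$. This takes $O(h+1)$ operations.

2) Whenever $k$ is a power of $2$, recompute all projections of the current run with accuracy $\exp(-\ln^2k)$, and update the best point.

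**THEOREM 5.** *Let (P) be solvable and $O\in\operatorname{int}D$. Let $\tilde\delta_m$ be the least value of $f$ at a feasible point found by the modified Algorithm within $m$ operations. With probability one, for every $\theta>0$,*

$$\tilde\delta_m\le m^{-2/d+\theta}\ \text{ for all large }m,\qquad\tilde\delta_m\le m^{-8/d+\theta}\ \text{ for infinitely many }m.$$

*Proof.* We may assume that the Algorithm does not stop. Let $\delta_k$ be the least exact value $f(\pi(y))$ over the draws of the last run up to step $k$. Propositions 1 and 2 cover the inexact projections, and the later proofs use the fathoming rule only through them. So almost surely either $\delta_k=0$ for large $k$, or $\delta_k$ satisfies (1) in place of $f(x^k)$.

Let $k$ be a large power of $2$. A step at a level at most $\ln^2k+1$ costs $O(\ln^2k)$ operations. All recomputations up to step $k$ cost $O(k\ln^2k)$. Hence, within $O(k\ln^2k)$ operations, either step $k$ and its recomputation are complete, or a cone of level at least $\ln^2k$ has been retained. In both cases, using Proposition 2 in the second, we have a feasible point with

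$$f\le\delta_k+O(\exp(-\ln^2k)).$$

The last term is eventually smaller than every power of $k$. Since $\delta_k$ is nonincreasing, neither the restriction to powers of $2$ nor the factor $\ln^2k$ affects the exponents. □

## 8. CONCLUDING REMARKS

1) The estimates (1) and (6) are asymptotic statements about a fixed problem. They are not uniform over all problems, and the number of initial cones alone grows at least exponentially with $n$. We make no claim about practical efficiency.

2) With exact projections the Algorithm applies directly to a feasible concave complementarity problem. The extra variable introduced in [1] to create an interior point is not needed.

3) The optimal value need not be known. To minimize a concave $f$ over a compact convex set $D=D_N$, with minimum $f^*$, drop the stopping rule. Retain a cone of level $h$ when $f(x^+)\le\alpha_h$, where $\alpha_h$ is the best feasible value found on earlier levels and $\alpha_0=+\infty$. We may suppose that $f$ is not constant on $D$.

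The proofs of Propositions 1 and 2, applied to $f-f^*$, show that the cones containing $y^*$ are retained and that $\alpha_h\le f^*+4A4^{-h}$ for $h\ge1$. Hence every retained draw has $f(\pi(y))-f^*\le5A4^{-h}$; for $h=0$ this follows from $f-f^*\le2LN$ on $D$. The arguments of sections 4 and 5 now apply with $5A$ in place of $A$. So (1) holds for $f(x^k)-f^*$, with probability one, in every such concave program.

## REFERENCES

1. H. Tuy. *A conical algorithm for solving a class of complementarity problems.* Acta Mathematica Vietnamica, vol. 6, no. 1 (1981).

2. M. Locatelli. *Finiteness of conical algorithms with ω-subdivisions.* Mathematical Programming, vol. 85 (1999), 593–616.

3. T. Kuno and T. Ishihama. *A convergent conical algorithm with ω-bisection for concave minimization.* Journal of Global Optimization, vol. 61 (2015), 203–220.

4. R. M. Dudley. *Metric entropy of some classes of sets with differentiable boundaries.* Journal of Approximation Theory, vol. 10 (1974), 227–236.

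5. E. M. Bronshtein and L. D. Ivanov. *The approximation of convex sets by polyhedra.* Siberian Mathematical Journal, vol. 16 (1975), 852–853.

6. G. K. Kamenev. *Efficient algorithms for approximation of nonsmooth convex bodies.* Computational Mathematics and Mathematical Physics, vol. 39 (1999), 423–427.

7. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. *Optimal bound on the combinatorial complexity of approximating polytopes.* arXiv:1910.14459.

8. R. Munos. *Optimistic optimization of a deterministic function without the knowledge of its smoothness.* Advances in Neural Information Processing Systems, vol. 24 (2011).

9. C. Malherbe and N. Vayatis. *Global optimization of Lipschitz functions.* Proceedings of the 34th International Conference on Machine Learning, 2017.

10. W. P. Baritompa, Zhang Baoping, R. H. Mladineo, G. R. Wood and Z. B. Zabinsky. *Towards pure adaptive search.* Journal of Global Optimization, vol. 7 (1995), 93–110.

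11. M. Chrobak, C. Kenyon, J. Noga and N. E. Young. *Incremental medians via online bidding.* Algorithmica, vol. 50 (2008), 455–478.

12. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

13. S. Bubeck. *Convex optimization: algorithms and complexity.* Foundations and Trends in Machine Learning, vol. 8 (2015), 231–357.
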